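# CONVERGENCE AND ERROR BOUNDS FOR A NONSMOOTH CONVEX DESCENT ALGORITHM WITH UNIFORMLY EQUIVALENT VARIABLE METRICS

Claude

*Autonomous unpublished manuscript*

**Abstract** Fukushima's algorithm for the dual of the convex cost multicommodity flow problem is a proximal cutting plane method with variable metrics. Its convergence theorem bounds the error in terms of the position of the last iterate, which it does not control. We supply this control for convex problems having an optimal solution. We assume that the eigenvalues of the metrics lie between two positive constants and that the steps satisfy a sufficient decrease condition, as unit steps do. The length of the path of iterates is then bounded independently of the tolerance $\varepsilon$, the algorithm stops with error $O(\varepsilon^{1/2})$ after $O(\varepsilon^{-1/2})$ major iterations, and for $\varepsilon=0$ the iterates converge to an optimal solution. No relation between successive metrics, Łojasiewicz inequality or boundedness of level sets is needed. The constants depend on the dimension. For unit steps, we also find the exact exponents of the dimension-free bounds over the class of convex problems.

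## 1. Introduction

The dual of a convex cost multicommodity flow problem asks for the minimum of a nonsmooth convex function $F$, which is evaluated by computing shortest chains. Fukushima [15] solved it by a proximal cutting plane method in which the matrix $B_k$ of the proximal term may change freely. His main result [15, Prop. 6] is the following. If $F$ is bounded from below and $0\prec B_k\preceq\lambda I$, then the algorithm with tolerance $\varepsilon>0$ stops at a point $u^N$ such that

$$F(u^N)\le F(z)+\sqrt{2\lambda\varepsilon}\,\|z-u^N\|+\varepsilon\qquad\text{for all feasible } z. \tag{1}$$

The proof gives $N=O(1/\varepsilon)$. Since $u^N$ depends on $\varepsilon$, inequality (1) does not say that the error tends to zero with $\varepsilon$. Nor does it say whether the iterates converge.

For scalar matrices $B_k$, convergence is well understood [10], and there is an extensive theory of rates [14,16,18,19]. General matrices, studied for example in [6], destroy the near monotonicity of the distance to a solution on which the scalar theory rests. When the solution is not unique, convergence of variable metric methods has been obtained in two ways. One requires $B_{k+1}\preceq(1+\eta_k)B_k$ with $\sum\eta_k<\infty$ [9,21]. The other requires a Kurdyka–Łojasiewicz inequality [1,2,8], which can fail for smooth convex functions in the plane [4]. Indeed, several classical descent methods need not converge on such functions [5]. Rates for arbitrary bounded metrics are known in terms of the largest distance from the initial level set to the solution set [17], which may be infinite.

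We show that none of these restrictions is needed. Suppose that $\mu I\preceq B_k\preceq\lambda I$ with $\mu>0$, as in the implementation in [15], and that the steps give sufficient decrease. If an optimal solution exists, then the iterates travel a distance bounded independently of $\varepsilon$. Consequently the final error is $O(\varepsilon^{1/2})$, we have $N=O(\varepsilon^{-1/2})$, and for $\varepsilon=0$ the iterates converge to a solution. Both assumptions are additions to those of [15], and examples show that convergence fails if either is omitted. To our knowledge, convergence under these assumptions alone is new even for the exact variable metric proximal point method.

The proof rests on an inequality for paths through nested convex sets. Its closest predecessors are the length bounds for steepest descent curves and self-contracted curves [11,12,20,22], which apply to proximal and gradient methods in a fixed metric [3,11]. From this work we take the idea of measuring progress along a whole cone of supporting directions. An induction on dimension also appears in [22]. In our inequality a step need only make some fixed angle, however small, with a supporting hyperplane.

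The resulting constants depend on the dimension, and for $\mu<\lambda$ this is unavoidable. For unit steps we prove that the worst error over convex problems of all dimensions has exact order

$$\varepsilon^{1/(2+\gamma)},\qquad \gamma=\frac{(\sqrt\lambda-\sqrt\mu)^2}{(2-\beta)\sqrt{\lambda\mu}}, \tag{2}$$

where $\beta$ is the parameter of the inner stopping test.

Section 2 recalls the problem and the algorithm. Section 3 proves the geometric inequality, and Section 4 derives the main result from it. Section 5 establishes (2). Section 6 discusses the assumptions and an application to other methods.

## 2. The Dual Problem and the Algorithm

Let $A$ be the arc set of a network and $f_a$ the convex cost of arc $a$. Let commodity $j$ have demand $D_j$ and set of chains $P_j$. The dual problem derived in [15] is to minimize

$$F(u)=\sum_{a\in A}f_a^*(u_a)-\sum_j D_j\min_{p\in P_j}\sum_{a\in p}u_a$$

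over a set $U=\{u\in\mathbb R^n\mid u\ge\alpha\}$, where $n=|A|$. We shall use only that $F$ is finite and convex on an open convex set containing $U$. All norms are Euclidean.

Fix $\varepsilon\ge0$ and $\beta,m\in(0,1)$. The algorithm of [15] is as follows.

**Step 1:** Take $u^1\in U$ and $k=1$.

**Step 2:** Take a symmetric positive definite matrix $B_k$. Put $z^0=u^k$ and $i=1$.

**Step 3:** Compute $g^{i-1}\in\partial F(z^{i-1})$. Let $z^i$ and $\psi$ be the minimizer and the minimum over $U$ of
$$\tfrac12(z-u^k)^TB_k(z-u^k)+\max_{j<i}\{F(z^j)+(g^j)^T(z-z^j)\}.$$
Put $d=z^i-u^k$, $q=d^TB_kd$ and $v=F(u^k)-\psi$.

**Step 4:** If $v\le\varepsilon$, stop.

**Step 5:** If $F(z^i)+q/2-\psi>\beta v$, increase $i$ by one and go to Step 3.

**Step 6:** Take $t_k\ge1$ such that $u^{k+1}=u^k+t_kd$ belongs to $U$ and
$$F(u^{k+1})\le F(u^k)-mt_k\{(1-\beta)\varepsilon+q/2\}. \tag{3}$$
Increase $k$ by one and go to Step 2.

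We write $d^k,q_k,v_k$ for the last values of $d,q,v$ in major iteration $k$, and put $\sigma=1-\beta/2$. The following properties are standard.

**Proposition 1.** At any execution of Step 3, let $\xi=-B_kd$ and $e=v-q/2$. Then $e\ge0$ and

$$F(z)\ge F(u^k)-e+\xi^T(z-u^k)\qquad\forall z\in U. \tag{4}$$

If $B_k\preceq\lambda I$, then

$$F(z)\ge F(u^k)-v-\sqrt{2\lambda v}\,\|z-u^k\|\qquad\forall z\in U. \tag{5}$$

The algorithm passes from Step 5 to Step 6 exactly when

$$F(u^k)-F(u^k+d)\ge(1-\beta)v+q/2=(1-\beta)e+\sigma q. \tag{6}$$

Proof: Let $\hat F\le F$ be the maximum of affine functions in Step 3. Optimality of $z^i$ gives $\hat F(z)\ge\hat F(z^i)+\xi^T(z-z^i)$ on $U$. Since $\hat F(z^i)=\psi-q/2$ and $\xi^Td=-q$, we obtain (4). Taking $z=u^k$ shows that $e\ge0$. Hence $\|\xi\|^2\le\lambda q\le2\lambda v$, which together with $e\le v$ gives (5). Finally, (6) is a rearrangement of the test in Step 5. □

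We recall one fact from the proof of [15, Prop. 4]: if the inner iteration continues indefinitely, then $F(z^i)+q/2-\psi\to0$. By Step 5 this forces $v\to0$. It can therefore happen only for $\varepsilon=0$, and then $u^k$ is optimal by (5).

Our assumptions are that, for constants $0<\mu\le\lambda$ and $\omega>0$,

$$\mu I\preceq B_k\preceq\lambda I, \tag{A1}$$

$$F(u^{k+1})\le F(u^k)-\omega t_kv_k. \tag{A2}$$

The matrices recommended in [15, Sec. 5.2] satisfy (A1). Condition (A2) holds in each of the following cases, the first two by (6).

- If $t_k=1$, it holds with $\omega=1-\beta$.
- If $t_k\le T$ and $F(u^{k+1})\le F(u^k+d^k)$, it holds with $\omega=(1-\beta)/T$.
- If $\varepsilon$ in (3) is replaced by $v_k$, it holds with $\omega=m(1-\beta)$. The unit step remains admissible under this rule.

## 3. Paths through Nested Convex Sets

A *nested path* consists of closed convex sets $K_1\supset\dots\supset K_N$ in $\mathbb R^n$ and points $x_k\in K_k$. For $k<N$, put

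$$\ell_k=\|x_{k+1}-x_k\|,\qquad h_k=\operatorname{dist}(x_k,K_{k+1})\le\ell_k .$$

If $h_k>0$, let $\nu_k$ be the unit vector pointing to $x_k$ from its projection on $K_{k+1}$. Otherwise let $\nu_k=0$. In both cases,

$$\nu_k^T(x_k-z)\ge h_k\qquad\forall z\in K_{k+1}. \tag{7}$$

For an interval of indices $I=\{s,\dots,t-1\}$, define

$$L(I)=\sum_{k\in I}\ell_k,\quad H(I)=\sum_{k\in I}h_k,\quad K(I)=K_t,\quad V(I)=\operatorname{conv}(\{0\}\cup\{\nu_k\mid k\in I\}).$$

We say that $I$ *reaches depth* $D$ if there are $w\in V(I)$ and $k\in I$ such that $w^T(x_k-z)\ge D$ for all $z\in K(I)$. An interval reaches every depth reached by a subinterval, and $\{k\}$ reaches depth $h_k$. We call $I$ *$(r,\delta)$-flat* if all $\nu_k$, $k\in I$, lie within distance $\delta$ of one linear subspace of dimension $r$.

The next proposition combines many shallow inequalities (7) into a single deep one.

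**Proposition 2.** For $0\le r\le n$ and $\theta\in(0,1]$ there are $\delta,c\in(0,1]$, depending only on $r$ and $\theta$, such that every $(r,\delta)$-flat interval $I$ with $H(I)\ge\theta L(I)$ reaches depth $cL(I)$.

Proof: We use induction on $r$. For $r=0$, take $\delta=1/2$ and $c=1$. Then all $\nu_k$ vanish, so $H(I)=L(I)=0$ and the assertion is trivial.

Let $r\ge1$, and let $\delta',c'$ be the constants for $r-1$ and $\theta/4$. Put

$$c_1=\frac{c'\theta}{4},\qquad \varrho=\frac{c_1\delta'}{8(r+1)} .$$

Let $M$ be the cardinality of a finite $\varrho$-net of the unit ball of $\mathbb R^r$, and put

$$c=\frac{c_1\theta}{16M},\qquad\delta=\tfrac12\min\{\delta',c\}.$$

It is essential that $M$ is fixed before $\delta$. Let $I$ satisfy the hypotheses with a subspace $E$. Denote by $\pi$ the orthogonal projection on $E$, fix a copy of the net in $E$, and write $L=L(I)$. We may assume $L>0$.

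*Division into blocks.* Working from the left, repeatedly remove from $I$ the shortest initial interval that is not $(r-1,\delta')$-flat. Call these intervals *full blocks*. What remains, if anything, is a last block that is $(r-1,\delta')$-flat. Thus each block consists of at most two parts, an $(r-1,\delta')$-flat interval and a single index.

Call a block $J$ *good* if $H(J)\ge\theta L(J)/2$. One part $J'$ of a good block satisfies $H(J')\ge\theta L(J)/4\ge\theta L(J')/4$. If $J'$ is the single index, it reaches depth $H(J')$. Otherwise it reaches depth $c'L(J')\ge c'H(J')$ by the induction hypothesis. Hence every good block $J$ reaches depth $c_1L(J)$.

The blocks that are not good contribute at most $\theta L/2$ to $H(I)$. The good blocks therefore have total length at least $\theta L/2$. If the last block is good, is not full and has length at least $\theta L/4$, then $I$ reaches depth $c_1\theta L/4\ge cL$. So we may assume that the good full blocks have total length at least $\theta L/4$.

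*Choice of a direction for each block.* Let $J$ be good and full. Choose $w_0\in V(J)$ and $y_J\in\{x_k\mid k\in J\}$ such that

$$w_0^T(y_J-z)\ge c_1L(J)\qquad\forall z\in K(J).$$

Since $\|y_J-x_k\|\le L(J)$ for $k\in J$, it follows from (7) that $w'^T(y_J-z)\ge-L(J)$ for all $w'\in V(J)$ and $z\in K(J)$. Consequently every vector

$$w\in(1-c_1/4)w_0+(c_1/4)V(J)\subset V(J) \tag{8}$$

satisfies

$$w^T(y_J-z)\ge c_1L(J)/2\qquad\forall z\in K(J). \tag{9}$$

Let $e$ be a unit vector in $E$. As $J$ is full, some $\nu_k$, $k\in J$, lies at distance more than $\delta'$ from $E\cap e^\perp$. Hence $|e^T\nu_k|>\delta'-\delta\ge\delta'/2$. Since $0\in V(J)$, the set $\pi V(J)$ has width at least $\delta'/2$ in every direction of $E$.

The distance from the centroid of an $r$-dimensional convex body to a supporting hyperplane is at least $1/(r+1)$ times the corresponding width [7]. Thus $\pi V(J)$ contains a ball in $E$ of radius $\delta'/(2(r+1))$. The projection of the set in (8) then contains a ball of radius $\varrho$, and hence a point of the net. We conclude that there is $w_J\in V(J)$ which satisfies (9) and for which $\pi w_J$ belongs to the net. By flatness of $I$, we also have $\|w_J-\pi w_J\|\le\delta$.

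*Summation.* There are good full blocks $J_1,\dots,J_p$, listed from left to right, which share the same point of the net and have total length at least $\theta L/(4M)$. Write $w_i,y_i$ for their vectors and points. Then $\|w_i-w_p\|\le2\delta$ and $y_{i+1}\in K(J_i)$. For $z\in K(I)$, inequality (9) gives

$$\begin{aligned}
w_p^T(y_1-z)&=\sum_{i<p}w_p^T(y_i-y_{i+1})+w_p^T(y_p-z)\\
&\ge\frac{c_1}{2}\sum_{i\le p}L(J_i)-2\delta\sum_{i<p}\|y_i-y_{i+1}\|\\
&\ge2cL-2\delta L\ \ge\ cL .
\end{aligned}$$

Hence $I$ reaches depth $cL$. □

For $r=n$ the flatness condition is automatic. We now use this case to bound the length of a path in terms of its starting point.

**Proposition 3.** For each $n$ and $\theta\in(0,1]$ there is a constant $C_0=C_0(n,\theta)$ with the following property. If a nested path satisfies $h_k\ge\theta\ell_k-\eta_k$ with $\eta_k\ge0$ for all $k<N$, then

$$\sum_{k<N}\ell_k\le C_0\Big(\|x_1-z\|+\sum_{k<N}\eta_k\Big)\qquad\forall z\in K_N .$$

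Proof: Translate so that $z=0$. Put $R=\|x_1\|+\sum\eta_k$ and $S_k=\sum_{j<k}\ell_j$. Since $0\in K_{k+1}$,

$$\theta\ell_k\le\|x_k\|+\eta_k\le R+S_k. \tag{10}$$

If $R=0$, all $\ell_k$ vanish by induction. Otherwise rescale so that $R=1$. Let $c$ be the constant of Proposition 2 for $r=n$ and $\theta/2$, and put $\Gamma=7/(c\theta)$.

For each integer $i\ge1$ with $\Gamma^i\le S_N$, let $t(i)$ be the first index such that $S_{t(i)}\ge\Gamma^i$. By (10), $S_{t(i)}\le3\Gamma^i/\theta$. Therefore

$$\|x_k\|\le2S_{t(i)}\le6\Gamma^i/\theta<c\,\Gamma^{i+1}\qquad\forall k\le t(i). \tag{11}$$

The interval $I=\{1,\dots,t(i)-1\}$ satisfies $H(I)\ge\theta S_{t(i)}-1\ge\theta L(I)/2$. By Proposition 2, one of its points $y_i$ satisfies

$$\operatorname{dist}(y_i,K_{t(i)})\ge cS_{t(i)}. \tag{12}$$

In particular, $\|y_i\|\ge c\,\Gamma^i$.

Let $j>i$. By (11), $y_j$ has larger norm than every $x_k$ with $k\le t(i)$. It therefore occurs later in the path and belongs to $K_{t(i)}$. By convexity, $K_{t(i)}$ also contains $\|y_i\|\,y_j/\|y_j\|$. From (11) and (12) we obtain

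$$\Big\|\frac{y_i}{\|y_i\|}-\frac{y_j}{\|y_j\|}\Big\|\ge\frac c2 .$$

Comparison of volumes shows that there are at most $P=(1+4/c)^n$ unit vectors with this separation. Hence $S_N<\Gamma^{P+1}$. □

## 4. Convergence of the Algorithm

Proposition 3 cannot be applied directly to single steps of the algorithm, because the error $e$ in (4) may be much larger than $q$. We overcome this by grouping steps so that the errors form a geometric series. The argument is stated in a form that also serves other methods.

**Proposition 4.** Let $\Phi$ be a closed proper convex function on $\mathbb R^n$, and let $a,b>0$. Suppose that each step of a finite or infinite sequence $\{x_k\}\subset\operatorname{dom}\Phi$ satisfies, for some $s_k>0$ and $t_k\ge1$,

$$\|x_{k+1}-x_k\|\le t_ks_k,\qquad \Phi(x_{k+1})\le\Phi(x_k)-at_ks_k^2, \tag{13}$$

$$\Phi(y)\ge\Phi(x_k)-bs_k(\|y-x_k\|+s_k)\qquad\forall y. \tag{14}$$

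(i) There is $C_1=C_1(n,b/a)$ such that, whenever $N\ge2$ and $\Phi(z)\le\Phi(x_N)$,

$$\sum_{k<N}t_ks_k\le C_1(\|x_1-z\|+s_1).$$

(ii) If the sequence is infinite, then $\Phi(x_k)\to\inf\Phi$. If in addition $\Phi$ has a minimizer, then the sequence has finite length and converges to a minimizer, and $\Phi(x_k)-\min\Phi=o(1/k)$.

Proof: Put $k_1=1$. Given $k_p<N$, let $k_{p+1}$ be the first index $k$ with $k_p<k<N$ and $s_k<s_{k_p}/2$, or $N$ if there is no such index. Put

$$\eta_p=s_{k_p},\qquad T_p=\sum_{k_p\le k<k_{p+1}}t_ks_k .$$

Then $\sum\eta_p\le2s_1$. The points $x_{k_p}$ and the sets $K_p=\{y\mid\Phi(y)\le\Phi(x_{k_p})\}$ form a nested path. Its last set contains $z$, and its step lengths satisfy $\ell_p\le T_p$.

Within the $p$th group we have $s_k\ge\eta_p/2$. For $y\in K_{p+1}$, conditions (13) and (14) thus yield

$$\tfrac12a\eta_pT_p\le\Phi(x_{k_p})-\Phi(y)\le b\eta_p(\|y-x_{k_p}\|+\eta_p).$$

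With $\theta=\min\{1,a/(2b)\}$, this gives

$$h_p\ge\theta T_p-\eta_p\ge\theta\ell_p-\eta_p .$$

Proposition 3 shows that $\sum\ell_p\le C_0(\|x_1-z\|+2s_1)$. Since $\theta T_p\le\ell_p+\eta_p$, assertion (i) follows.

For (ii), suppose that $\Phi(z)\le\Phi(x_k)$ for all $k$. By (i), $\sum t_ks_k<\infty$, so the sequence has finite length and converges. By (14), $\Phi(x_k)-\Phi(z)=O(s_k)$. These differences are therefore summable. As they are nonincreasing, they are $o(1/k)$. In particular, no point has a value strictly below $\lim\Phi(x_k)$, which proves the first claim. For the second, take $z$ to be a minimizer and use the closedness of $\Phi$. □

We can now state the main result. For $z\in U$, put

$$R(z)=\|u^1-z\|+\sqrt{\max\{0,F(u^1)-F(z)\}/\mu}.$$

Unlike the distance in (1), this quantity does not depend on $\varepsilon$ or on the course of the algorithm.

**Proposition 5.** Assume (A1) and (A2). There is a constant $C$, depending only on $n$, $\lambda/\mu$ and $\omega$, for which the following hold.

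(i) For every $\varepsilon\ge0$, every iterate $u^N$ and every $z\in U$ with $F(z)\le F(u^N)$,

$$\sum_{k<N}\|u^{k+1}-u^k\|\le CR(z).$$

(ii) If $\varepsilon>0$ and $F$ is bounded from below on $U$, then the algorithm stops at a point $u^N$ such that

$$F(u^N)\le F(z)+C\sqrt{\lambda\varepsilon}\,R(z)+\varepsilon\qquad\forall z\in U. \tag{15}$$

If $u^*$ is an optimal solution, then $N\le1+CR(u^*)\sqrt{\mu/\varepsilon}$.

(iii) Let $\varepsilon=0$. If there are finitely many iterates, the last one is optimal. Otherwise $F(u^k)\to\inf_UF$. In the latter case, if an optimal solution exists, then $\{u^k\}$ has finite length and converges to an optimal solution, and $F(u^k)-\min_UF=o(1/k)$.

Proof: Let $\Phi=F$ on $U$ and $\Phi=+\infty$ elsewhere. For each completed major iteration put $s_k=\sqrt{2v_k/\mu}>0$. Since $\mu\|d^k\|^2\le q_k\le2v_k$, assumption (A2) gives (13) with $a=\omega\mu/2$. Inequality (5) gives (14) with $b=\sqrt{\lambda\mu}$.

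If $N\ge2$ and $F(z)\le F(u^N)$, then $as_1^2\le F(u^1)-F(z)$. Proposition 4 therefore yields

$$\sum_{k<N}t_k\sqrt{2v_k/\mu}\le C'R(z), \tag{16}$$

where $C'$ depends only on $n$, $\lambda/\mu$ and $\omega$. For $N=1$ this is trivial. Assertion (i) follows.

For $\varepsilon>0$, each completed iteration lowers $F$ by more than $\omega\varepsilon$, so the algorithm stops. If $F(z)>F(u^N)$, then (15) is obvious. Otherwise $\|z-u^N\|\le(1+C')R(z)$, and (15) follows from (5) with $v\le\varepsilon$. The bound on $N$ follows from (16), because $v_k>\varepsilon$ for $k<N$.

The finite case of (iii) follows from (5) and the fact recalled after Proposition 1. The infinite case is Proposition 4(ii). □

For the flow problem, the network enters $C$ only through the number of arcs. The constant is independent of the costs, the demands and the number of commodities.

The orders in (ii) are best possible even for $n=1$. Take $U=[0,\infty)$, $u^1=1$, $B_k=1$ and unit steps. For $F(u)=\sqrt{2\varepsilon}\,u$, the algorithm stops at once with error $\sqrt{2\varepsilon}$. For $F(u)=2\sqrt\varepsilon\,u$, it makes at least $\lfloor1/(2\sqrt\varepsilon)\rfloor$ steps.

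## 5. Bounds Independent of the Dimension

The constant supplied by Section 3 grows very rapidly with $n$. We now determine what holds uniformly in $n$. Throughout this section $t_k=1$, and $\gamma$ is given by (2).

We need a familiar fact. For $d\ne0$, there is a symmetric matrix $B$ with $\mu I\preceq B\preceq\lambda I$ and $Bd=-\xi$ if and only if

$$\|\xi\|^2+\lambda\mu\|d\|^2\le-(\lambda+\mu)\,\xi^Td. \tag{17}$$

Indeed, (17) says that $\|\xi+\frac12(\lambda+\mu)d\|\le\frac12(\lambda-\mu)\|d\|$, which is clearly necessary. When it holds, write $\xi+\frac12(\lambda+\mu)d=tPd$, where $0\le t\le\frac12(\lambda-\mu)$ and $P$ is a reflection or the identity. Then $B=\frac12(\lambda+\mu)I-tP$ has the required properties.

The next proof bounds the product of the distance and a power of the error. A similar device is used in the analysis of greedy approximation [13].

**Proposition 6.** Assume (A1), unit steps and $\varepsilon>0$, and let the algorithm stop at $u^N$. For $z\in U$ with $F(z)<F(u^1)$, put

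$$W=\sqrt{2(F(u^1)-F(z))/\mu},\qquad \hat R=\|u^1-z\|+\frac{5W}{1-\beta},\qquad\Lambda=8\lambda\hat R^2 .$$

Then

$$F(u^N)-F(z)\le\Lambda\,(\varepsilon/\Lambda)^{1/(2+\gamma)}. \tag{18}$$

If $z$ is optimal, then also

$$N\le2+\frac{2}{1-\beta}\,(\Lambda/\varepsilon)^{(1+\gamma)/(2+\gamma)}. \tag{19}$$

Proof: Put $\Delta_k=F(u^k)-F(z)$, $r_k=\|u^k-z\|$ and $\delta_k=\Delta_k-\Delta_{k+1}$. Consider a step with $\Delta_{k+1}>0$. Let $x=u^k-z$, and let $d,q,\xi,e$ be the final values in that iteration. By (6),

$$q\le\delta_k/\sigma,\qquad e\le\delta_k/(1-\beta),\qquad\|d\|^2\le2\delta_k/\mu .$$

By (17), $2\sqrt{\lambda\mu}\,\|d\|\|\xi\|\le(\lambda+\mu)q$. The eigenvalues of $d\xi^T+\xi d^T$ are at most $\|d\|\|\xi\|+d^T\xi$, and $d^T\xi=-q$. Hence

$$2(x^Td)(x^T\xi)\le\frac{(\sqrt\lambda-\sqrt\mu)^2}{2\sqrt{\lambda\mu}}\,q\,r_k^2\le\gamma\delta_kr_k^2 .$$

By (4), $\Delta_k\le x^T\xi+e$. It follows that

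$$2(x^Td)\Delta_k\le\gamma\delta_kr_k^2+2er_k\|d\|,$$

an inequality which is trivial when $x^Td<0$. Thus, with $b_k=e\|d\|/\Delta_k$,

$$r_{k+1}^2\le(1+\gamma\delta_k/\Delta_k)\,r_k^2+2b_kr_k+\|d^k\|^2 .$$

Put $y_k=r_k(\Delta_k/\Delta_1)^{\gamma/2}$. Since $(1+\gamma t)(1-t)^\gamma\le1$ for $0\le t<1$, we obtain

$$y_{k+1}^2\le y_k^2+2b_ky_k+\|d^k\|^2 .$$

Summing over the steps under consideration, we have $\sum\|d^k\|^2\le W^2$ and

$$\sum b_k\le\frac{\sqrt{2/\mu}}{1-\beta}\sum\frac{\delta_k}{\sqrt{\Delta_k}}\le\frac{2W}{1-\beta}.$$

The maximum $Y$ of $y_k$ over the indices with $\Delta_k>0$ therefore satisfies $Y^2\le r_1^2+W^2+4YW/(1-\beta)$. Hence $Y\le\hat R$.

For these indices, (5) now gives

$$\Delta_k\le v_k+\sqrt{2\lambda v_k}\,\hat R\,(\Delta_1/\Delta_k)^{\gamma/2}.$$

So either $v_k\ge\Delta_k/2$ or $v_k\ge\Delta_k^{2+\gamma}/(\Lambda\Delta_1^\gamma)$. Since $\Delta_k\le\Delta_1\le\Lambda/2$, both cases imply

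$$v_k/\Lambda\ge(\Delta_k/\Lambda)^{2+\gamma}. \tag{20}$$

If $\Delta_N>0$, taking $k=N$ proves (18). Otherwise (18) is trivial.

Let $z$ be optimal and put $\varphi_k=\Delta_k/\Lambda$. By (6) and (20), $\varphi_{k+1}\le\varphi_k-(1-\beta)\varphi_k^{2+\gamma}$. By convexity of $t^{-(1+\gamma)}$, the quantity $\varphi_k^{-(1+\gamma)}$ increases by at least $1-\beta$ in each step, as long as it is finite.

Put $T=(\Lambda/\varepsilon)^{(1+\gamma)/(2+\gamma)}$. After $\lceil T/(1-\beta)\rceil$ steps, the error is at most $\Lambda T^{-1/(1+\gamma)}=\varepsilon T$. Each further step lowers it by more than $(1-\beta)\varepsilon$. This proves (19). □

For $\mu=\lambda$, the examples at the end of Section 4 show that both exponents are exact. To treat $\mu<\lambda$, we use the following consequence of Proposition 1.

> (S) Suppose that $F$ has gradient $g$ at $u^k$, that $B_kd=-g$, and that $u^k+d\in U$. Then the first inner iteration produces $z^1=u^k+d$, with $q=-g^Td$ and $v=q/2$. If $v>\varepsilon$, this point is accepted exactly when $F(u^k)-F(u^k+d)\ge\sigma q$.

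**Proposition 7.** Let $0<\mu<\lambda$ and $0<\beta<1$. There are constants $c,\Delta,\varepsilon_0>0$ with the following property. For each $\varepsilon\in(0,\varepsilon_0)$ there exist a dimension $n$, a set $U$, a piecewise linear convex function $F$ with minimum $F(0)=0$ on $U$, a point $u^1$ with $\|u^1\|=1$ and $F(u^1)=\Delta$, and matrices satisfying (A1), such that the algorithm with unit steps stops at $u^N$ with

$$F(u^N)\ge c\,\varepsilon^{1/(2+\gamma)},\qquad N\ge c\,\varepsilon^{-(1+\gamma)/(2+\gamma)} .$$

Proof: Multiplying $F$, $B_k$ and $\varepsilon$ by a common factor does not change the iterates, so we may assume $\lambda\mu=1$. Then $\lambda+\mu-2=2\sigma\gamma$, and (17) with $\xi=g$ becomes

$$\|g+d\|^2\le2\sigma\gamma q,\qquad q=-\langle g,d\rangle. \tag{21}$$

We construct the iterates in a Hilbert space and pass to a finite-dimensional subspace at the end.

*A spiral.* Let $y(\tau)\in L^2(\mathbb R)$ be the function $t\mapsto(2/\pi)^{1/4}e^{-(t-\tau)^2}$. This curve is smooth, the norms of its derivatives do not depend on $\tau$, and

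$$\langle y(\tau),y(\tau+h)\rangle=e^{-h^2/2},\qquad\langle y'(\tau),y(\tau+h)\rangle=he^{-h^2/2}.$$

Put $\rho=\sqrt{1+2/\gamma}$. Constants $M\ge1$ and $\Delta_1\in(0,1/M]$ will be chosen below. Starting from $r_1=1$ and $\tau_1=0$, define

$$p_k=\Delta_k/r_k^2,\qquad w_k=p_k-Mp_k^2,$$

$$\tau_{k+1}=\tau_k+\rho p_k,\qquad r_{k+1}=(1+w_k)r_k,\qquad\Delta_{k+1}=(1+w_k)e^{-\rho^2p_k}\Delta_k .$$

Then $p_{k+1}=p_ke^{-\rho^2p_k}/(1+w_k)$. By induction, $p_k$ decreases and $0\le w_k\le p_k\le1$. Also $\Delta_k/r_k=\Delta_1e^{-\rho\tau_k}$. Put

$$X_k=r_ky(\tau_k),\qquad G_k=p_kr_k\{y(\tau_k)-\rho y'(\tau_k)\}.$$

With $h=\tau_k-\tau_j$, we find

$$\langle G_j,X_k\rangle=\Delta_k\,e^{\rho h}(1-\rho h)\,e^{-h^2/2}. \tag{22}$$

This equals $\Delta_k$ for $j=k$ and is strictly smaller for $j\ne k$.

Let $\delta_k=\Delta_k-\Delta_{k+1}$ and $\bar q_k=-\langle G_k,X_{k+1}-X_k\rangle$. Taylor expansion and (22) give

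$$\begin{aligned}
G_k+X_{k+1}-X_k&=r_k\{(p_k+w_k)y(\tau_k)+O(p_k^2)\},\\
\delta_k&=\Delta_k\{\rho^2p_k-w_k+O(p_k^2)\},\\
\bar q_k&=\delta_k+O(\Delta_kp_k^2).
\end{aligned}$$

Because $0\le w_k\le p_k\le1$, the implied constants depend only on $\rho$. Hence there is $C_2\ge1$, independent of $M$, such that

$$\begin{aligned}
\|G_k+X_{k+1}-X_k\|^2&\le\Delta_k(4p_k+C_2p_k^2),\\
\delta_k&\ge\Delta_k\{2p_k/\gamma+(M-C_2)p_k^2\},\\
\bar q_k&\le\delta_k+C_2\Delta_kp_k^2 .
\end{aligned}$$

Take $M=C_2(1+1/(2\gamma))$. Then take $\Delta_1=p_1$ so small that also $C_2p_1\le2(1/\sigma-1)/\gamma$. These choices give $\delta_k>0$ and

$$\|G_k+X_{k+1}-X_k\|^2\le2\gamma\delta_k,\qquad\bar q_k\le\delta_k/\sigma. \tag{23}$$

*The iterates.* Adjoin orthonormal vectors $\mathbf e_1,\mathbf e_2,\dots$ orthogonal to $L^2(\mathbb R)$. With $\zeta_k=\sqrt{\delta_k/\sigma-\bar q_k}$, put

$$u^k=X_k-\sum_{j<k}\zeta_j\mathbf e_j,\qquad g_k=G_k+\zeta_k\mathbf e_k,\qquad d^k=u^{k+1}-u^k .$$

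By (22),

$$\langle g_k,u^k\rangle=\Delta_k,\qquad\langle g_j,u^k\rangle<\Delta_k\quad(j\ne k). \tag{24}$$

Moreover, $q_k=-\langle g_k,d^k\rangle=\delta_k/\sigma$ and $g_k+d^k=G_k+X_{k+1}-X_k$. Thus (23) implies (21).

*Orders of magnitude.* Write $\asymp$ for equality up to positive factors bounded independently of $k$ and $\varepsilon$. The differences $1/p_{k+1}-1/p_k$ lie between two positive constants, so $p_k\asymp1/k$. Furthermore,

$$\ln\frac{p_k}{p_{k+1}}=(\rho^2+1)p_k+O(p_k^2),\qquad\ln\frac{\Delta_k}{\Delta_{k+1}}=(\rho^2-1)p_k+O(p_k^2).$$

Since $\sum p_k^2<\infty$ and $(\rho^2-1)/(\rho^2+1)=1/(1+\gamma)$, we obtain

$$\Delta_k\asymp k^{-1/(1+\gamma)},\qquad q_k\asymp\Delta_kp_k\asymp k^{-(2+\gamma)/(1+\gamma)} .$$

For $\varepsilon<\varepsilon_0=q_1/2$, let $N$ be the first index with $q_N/2\le\varepsilon$. Then $N\asymp\varepsilon^{-(1+\gamma)/(2+\gamma)}$ and $\Delta_N\asymp\varepsilon^{1/(2+\gamma)}$.

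*The problem.* Identify the span of $u^1,\dots,u^{N+1},g_1,\dots,g_N$ isometrically with $\mathbb R^n$. Choose $\alpha$ so that $0,u^1,\dots,u^{N+1}$ lie in the interior of $U$, and put

$$F(u)=\max\{0,\ g_1^Tu,\dots,g_N^Tu\}.$$

By (24), $F$ has value $\Delta_k$ and gradient $g_k$ at $u^k$ for $k\le N$. By (21), there are matrices satisfying (A1) with $B_kd^k=-g_k$. Since $\delta_k=\sigma q_k$, observation (S) shows that the algorithm generates $u^1,\dots,u^N$ and stops there. □

In particular, for $\mu<\lambda$ the constant in Proposition 5 cannot be independent of $n$. The construction uses general convex functions and full matrices. We do not claim that it can be realized by a network with the diagonal matrices of [15].

## 6. Remarks on the Results

### 6.1. The lower bound on the matrices

Under the hypotheses of [15, Prop. 6] alone, the error need not tend to zero, even for a fixed function of two variables. We adapt a classical example of a stationary sequence that is not minimizing. Let $F(x,y)=y^2/x$ on $U=\{x\ge1,\ y\ge0\}$, whose minimum is $0$. Fix an integer $J>\max\{8/\beta,10/\lambda\}$. For $j\ge J$, put

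$$\Delta_j=1+J/j,\qquad x_j=(j^2\Delta_j,\ j\Delta_j).$$

Then $F(x_j)=\Delta_j$, and the gradient at $x_j$ is $g_j=(-1/j^2,\,2/j)$. We have $\delta_j=\Delta_j-\Delta_{j+1}\ge J/(2j^2)$ and

$$q_j=-g_j^T(x_{j+1}-x_j)=\delta_j+\Delta_{j+1}/j^2 .$$

Hence $q_j-\delta_j\le2/j^2\le\beta q_j/2$ and $\|g_j\|^2\le5/j^2<\lambda q_j$. The second inequality gives (17) for $d=x_{j+1}-x_j$, with a sufficiently small $\mu_j>0$ in place of $\mu$. By (S), suitable matrices $0\prec B_k\preceq\lambda I$ make the algorithm with unit steps follow $x_J,x_{J+1},\dots$. Its final error exceeds $1$ for every $\varepsilon>0$, and for $\varepsilon=0$ its iterates diverge.

### 6.2. The line search

Condition (3) alone does not ensure convergence of the iterates. Let $F(u)=\max\{0,|u|-1\}$, $U=[-3,\infty)$, $B_k=1$, $\varepsilon=0$ and $m\le1/4$. Suppose that $u^k=\pm(1+w)$ with $0<w\le1/2$. The first trial point $\pm w$ is rejected, and the second trial point $\pm1$ is accepted. The step length $t_k=(2+3w/2)/w$ satisfies (3) and gives $u^{k+1}=\mp(1+w/2)$. The iterates thus accumulate at both $1$ and $-1$.

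### 6.3. Other descent methods

Attouch, Bolte and Svaiter [2] proved convergence of a large class of methods under the Kurdyka–Łojasiewicz inequality. For convex functions having a minimizer, their two descent conditions suffice without it.

**Proposition 8.** Let $\Phi$ be a closed proper convex function on $\mathbb R^n$ that has a minimizer, and let $a,b>0$. Suppose that $\{x_k\}\subset\operatorname{dom}\Phi$ satisfies, for all $k$,

$$\Phi(x_{k+1})+a\|x_{k+1}-x_k\|^2\le\Phi(x_k),\qquad\operatorname{dist}(0,\partial\Phi(x_{k+1}))\le b\|x_{k+1}-x_k\| .$$

Then $\{x_k\}$ has finite length and converges to a minimizer.

Proof: Put $s_k=\sqrt{(\Phi(x_k)-\Phi(x_{k+1}))/a}\ge\|x_{k+1}-x_k\|$. If some $s_k$ vanishes, then $x_{k+1}$ is a minimizer and the sequence is constant from there on. Otherwise (13) holds with $t_k=1$, and for all $y$,

$$\Phi(y)\ge\Phi(x_{k+1})-bs_k\|y-x_{k+1}\|\ge\Phi(x_k)-(a+b)s_k(\|y-x_k\|+s_k).$$

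Proposition 4 now applies. □

This covers the exact variable metric proximal point method under (A1), with $a=\mu/2$ and $b=\lambda$. It also covers cyclic coordinate descent with step $1/L$ on a convex function with $L$-Lipschitz gradient. There a full cycle counts as one step, with $a=L/2$ and $b=L(1+\sqrt n)$.

## 7. Conclusion

For convex problems having an optimal solution, two-sided bounds on the metrics and a sufficient decrease condition bound the length of the path generated by Fukushima's algorithm. They turn its approximate optimality condition into an error bound of optimal order and, for zero tolerance, ensure convergence of the iterates. For unit steps we have also found the exact rates that hold uniformly in the dimension. Our counts concern major iterations only. The best dependence of the constant in Proposition 5 on the dimension remains to be determined.

## References

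[1] Absil, P.-A., Mahony, R. and Andrews, B.: Convergence of the Iterates of Descent Methods for Analytic Cost Functions. *SIAM Journal on Optimization*, Vol.16 (2005), 531-547.

[2] Attouch, H., Bolte, J. and Svaiter, B.F.: Convergence of Descent Methods for Semi-algebraic and Tame Problems. *Mathematical Programming*, Vol.137 (2013), 91-129.

[3] Böhm, A. and Daniilidis, A.: Ubiquitous Algorithms in Convex Optimization Generate Self-Contracted Sequences. *Journal of Convex Analysis*, Vol.29 (2022), 119-128.

[4] Bolte, J., Daniilidis, A., Ley, O. and Mazet, L.: Characterizations of Łojasiewicz Inequalities: Subgradient Flows, Talweg, Convexity. *Transactions of the American Mathematical Society*, Vol.362 (2010), 3319-3363.

[5] Bolte, J. and Pauwels, E.: Curiosities and Counterexamples in Smooth Convex Optimization. *Mathematical Programming*, Vol.195 (2022), 553-603.

[6] Bonnans, J.F., Gilbert, J.C., Lemaréchal, C. and Sagastizábal, C.A.: A Family of Variable Metric Proximal Methods. *Mathematical Programming*, Vol.68 (1995), 15-47.

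[7] Bonnesen, T. and Fenchel, W.: *Theorie der konvexen Körper*. Springer, Berlin, 1934.

[8] Chouzenoux, E., Pesquet, J.-C. and Repetti, A.: Variable Metric Forward-Backward Algorithm for Minimizing the Sum of a Differentiable Function and a Convex Function. *Journal of Optimization Theory and Applications*, Vol.162 (2014), 107-132.

[9] Combettes, P.L. and Vũ, B.C.: Variable Metric Quasi-Fejér Monotonicity. *Nonlinear Analysis*, Vol.78 (2013), 17-31.

[10] Correa, R. and Lemaréchal, C.: Convergence of Some Algorithms for Convex Minimization. *Mathematical Programming*, Vol.62 (1993), 261-275.

[11] Daniilidis, A., David, G., Durand-Cartagena, E. and Lemenant, A.: Rectifiability of Self-Contracted Curves in the Euclidean Space and Applications. *Journal of Geometric Analysis*, Vol.25 (2015), 1211-1239.

[12] Daniilidis, A., Deville, R. and Durand-Cartagena, E.: Metric and Geometric Relaxations of Self-Contracted Curves. *Journal of Optimization Theory and Applications*, Vol.182 (2019), 81-109.

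[13] DeVore, R.A. and Temlyakov, V.N.: Some Remarks on Greedy Algorithms. *Advances in Computational Mathematics*, Vol.5 (1996), 173-187.

[14] Díaz, M. and Grimmer, B.: Optimal Convergence Rates for the Proximal Bundle Method. *SIAM Journal on Optimization*, Vol.33 (2023), 424-454.

[15] Fukushima, M.: A Nonsmooth Optimization Approach to Nonlinear Multicommodity Network Flow Problems. *Journal of the Operations Research Society of Japan*, Vol.27, No.2 (1984).

[16] Kiwiel, K.C.: Efficiency of Proximal Bundle Methods. *Journal of Optimization Theory and Applications*, Vol.104 (2000), 589-603.

[17] Lee, C.-P. and Wright, S.J.: Inexact Successive Quadratic Approximation for Regularized Optimization. *Computational Optimization and Applications*, Vol.72 (2019), 641-674.

[18] Liao, F.-Y. and Zheng, Y.: Revisiting Proximal Bundle Methods: Improved Rates under Hölder Smoothness. arXiv:2609.15806, 2026.

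[19] Lin, Z. and Zhang, Z.: Proximal Bundle Methods: Global Linear Convergence under Piecewise Smoothness and Universal Acceleration. arXiv:2609.11480, 2026.

[20] Manselli, P. and Pucci, C.: Maximum Length of Steepest Descent Curves for Quasi-convex Functions. *Geometriae Dedicata*, Vol.38 (1991), 211-227.

[21] Salzo, S.: The Variable Metric Forward-Backward Splitting Algorithm under Mild Differentiability Assumptions. *SIAM Journal on Optimization*, Vol.27 (2017), 2153-2181.

[22] Stepanov, E. and Teplitskaya, Y.: Self-Contracted Curves Have Finite Length. *Journal of the London Mathematical Society*, Vol.96 (2017), 455-481.
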